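# On the Input/Output Complexity of Oblivious Subspace Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the data movement needed to apply an oblivious subspace embedding of optimal dimension to a vector of length $n$, using a cache of $M\ge 3B$ words and blocks of $B$ words. Let $d$ be the subspace dimension, $\epsilon$ the distortion, $\delta$ the failure probability, and $L=\log(2d/\delta)$. We first consider linear algorithms that never read back what they have written. We show that one pass over the input suffices once $M\ge CBL/\epsilon^2$, even when the sketch is far larger than the cache. For general $M$, we show that the optimal number of passes is
$$1+\epsilon^{-1}\max\{BL/M,\ \sqrt{BL/M}\}$$
up to a factor $O(\log(1/\epsilon))$. This holds when $d$ is large, $n$ is at least a large multiple of $d/\epsilon^2$, $B\le\sqrt d$, $\epsilon\ge d^{-1/100}$ and $\delta\ge d^{-10}$. In this range, a bounded number of passes is possible if and only if $M=\Omega(BL/\epsilon^2)$. The lower bound assumes nothing about the structure of the embedding or the size of the coefficients. When intermediate results may be stored, the cache is tall and $n\ge(L/\epsilon)^C$, we also give a cache-oblivious embedding of optimal dimension. It uses $O(n\log(L/\epsilon))$ operations and $O((n/B)(1+\log_M(L/\epsilon)))$ block transfers.

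## 1 INTRODUCTION

Sketching replaces a large problem in statistics or numerical linear algebra by a small random image of it; see Sarlós (2006) and Woodruff (2014). For example, the least-squares objective $\|\mathbf{Ax}-\mathbf y\|$ is replaced by $\|\mathbf{\Pi Ax}-\mathbf{\Pi y}\|$, where $\mathbf\Pi\in\mathbb R^{m\times n}$ is random. In some methods, such as the randomized Gram–Schmidt process (Balabanov and Grigori, 2022), the vectors are produced and sketched one at a time. For long vectors, moving the data can cost more than the arithmetic.

A random matrix $\mathbf\Pi$ is a $(d,\epsilon,\delta)$ Oblivious Subspace Embedding (OSE) if every fixed $\mathbf U\in\mathbb R^{n\times d}$ with orthonormal columns satisfies
$$\Pr(\|\mathbf U^\top\mathbf\Pi^\top\mathbf\Pi\mathbf U-\mathbf I_d\|>\epsilon)\le\delta. \tag{1}$$
We say that $\mathbf\Pi$ has *optimal dimension* if $m=O((d+\log(1/\delta))/\epsilon^2)$, the order of the lower bound of Nelson and Nguyen (2014). Throughout, $L=\log(2d/\delta)$.

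Two families of OSEs have low arithmetic cost. The Fast Johnson-Lindenstrauss Transform (FJLT) is built on the Walsh-Hadamard matrix (Ailon and Chazelle, 2009; Tropp, 2011), and its rerandomized version was studied by Yang (2026). The Sparse Johnson-Lindenstrauss Transform (SJLT) has few nonzeros per column (Clarkson and Woodruff, 2013; Kane and Nelson, 2014). Following Nelson and Nguyen (2013a), Cohen (2016) and Chenakkod et al. (2024), Heidary (2026) proved that $O(L/\epsilon)$ nonzeros per column suffice at optimal dimension.

Wang and Xu (2022) connected the two families by stopping the Hadamard recursion early. Their embedding costs $O(n\log(L/\epsilon))$ operations. It has $\Theta(dL^6/\epsilon^2)$ rows, and its analysis requires $n$ to be at least quasi-polynomial in $d$. Their early-stopped transform acts on small groups of coordinates, which suggests that a small cache should be enough to compute a large sketch. However, the groups are formed by a uniformly random permutation.

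Permutations are expensive in the two-level memory model. If words are moved as indivisible units, a random permutation requires order $\min\{n,(n/B)\log_{M/B}(n/B)\}$ transfers. The full Hadamard network requires order $(n/B)\log_{M/B}(n/B)$ (Hong and Kung, 1981; Aggarwal and Vitter, 1988). A direct implementation of SJLT touches a new block for almost every nonzero once the sketch is much larger than the cache. Sketches with block structure have been designed for parallel machines and GPUs (Balabanov et al., 2023; Dwaraknath et al., 2026; *Block leverage score homogenizers*, 2026). To our knowledge, the data movement required by property (1) itself has not been determined.

We obtain the following results.

- We give a deterministic condition on a sparsity pattern under which random signs make it a subspace embedding, with no logarithmic loss in the dimension (Theorem 1).
- We construct an OSE of optimal dimension that reads each input block once and writes each output word once, using a cache of $O(BL/\epsilon^2)$ words. For smaller caches, the method interpolates between this embedding and a structured SJLT (Theorem 2).
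- We prove a lower bound for all OSEs of optimal dimension and all linear algorithms that do not read back what they write (Theorem 3). In the parameter range stated in the abstract, it determines the cache needed for $O(1)$ passes up to a constant. It determines the whole tradeoff up to a factor $O(\log(1/\epsilon))$.
- For tall caches and $n\ge(L/\epsilon)^C$, we give a cache-oblivious OSE of optimal dimension with the arithmetic cost of Wang and Xu (2022). It stores intermediate results, and it uses $O(n/B)$ transfers whenever $M\ge(L/\epsilon)^{\gamma}$ for a fixed $\gamma>0$ (Theorem 4).

## 2 PRELIMINARIES

We write $[n]=\{1,\ldots,n\}$. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm, $\langle\cdot,\cdot\rangle$ is the trace inner product, and $\circ$ is the entrywise product. The letter $C$ denotes an absolute constant that may change between occurrences. We assume that $\epsilon\le1/2$, that $\delta\le1/4$, and that $B\le n$ are powers of 2. Random signs are independent and uniform on $\{-1,1\}$. We write $\mathbf u_i^\top$ for the $i$th row of $\mathbf U$ and $\ell_i=\|\mathbf u_i\|^2$, so that $\ell_i\le1$ and $\sum_i\ell_i=d$. The Walsh-Hadamard matrix of order $h$, scaled to be orthogonal, is $\mathbf H_h$.

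The input $\mathbf x\in\mathbb R^n$ is stored in $n/B$ aligned blocks of $B$ consecutive words.

**Definition 1.** A *write-once linear algorithm* has $M$ real registers, initially zero. It is a fixed sequence of instructions of three kinds:

1. *Read:* copy one input block into $B$ registers.
2. *Compute:* apply an arbitrary linear map to the vector of registers.
3. *Write:* append the content of a register to the output.

A randomized algorithm is a distribution over such sequences. It makes at most $k$ *passes* if every sequence has at most $kn/B$ reads, in any order.

Computation is free in this model, and so are the coefficients and addresses in the instructions. Section 6 uses the standard ideal-cache model, where random bits and intermediate results are stored in slow memory and their transfers are counted.

We replace random permutations by *dyadic shifts*. Let $w\le n$ be a power of 2. Cut $\mathbf x$ into segments of length $w$, and write $x_{a,c}$ for the entry of segment $a$ at offset $c\in\{0,\ldots,w-1\}$. The dyadic shift by $t$ is the map $c\mapsto c\oplus t$, where $\oplus$ is bitwise addition modulo 2. For uniform $t$, the image of each offset is uniform. For every $t$, aligned blocks are mapped onto aligned blocks. Related hashing of contiguous chunks was used for cache efficiency by Desai et al. (2022).

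The *fold* $\mathbf F_w\in\mathbb R^{w\times n}$ uses independent uniform shifts $t_a$ and random signs $\sigma_{a,j}$:
$$(\mathbf F_w\mathbf x)_j=\sum_a\sigma_{a,j}\,x_{a,\,j\oplus t_a}.$$
The usual second-moment analysis of CountSketch applies to it.

**Lemma 1.** *If $w\ge 2d^2/(\epsilon^2\delta)$, then $\mathbf F_w$ is a $(d,\epsilon,\delta)$-OSE.*

We use the following Chernoff bound. If $Y$ is a sum of independent $[0,1]$-valued variables, then $\mathrm Ee^Y\le e^{(e-1)\mathrm EY}$, and hence
$$\Pr(Y>2\,\mathrm EY+t)\le e^{-t}. \tag{2}$$
When independent embeddings are composed, each is analyzed on the image of the subspace under the preceding ones. Failure probabilities then add, and the factors $1\pm\epsilon$ multiply.

## 3 SUBSPACE EMBEDDING PROPERTY OF A FIXED SPARSITY PATTERN

A dyadic shift moves all coordinates of a segment together. The resulting patterns are strongly positively correlated, so they fall outside the assumptions of Nelson and Nguyen (2013a), Wang and Xu (2022) and Heidary (2026). We therefore analyze a pattern that is not random at all.

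**Assumption 1.** *Let $\mathbf\Pi=s^{-1/2}\mathbf\Delta\circ\mathbf\Sigma$, where $\mathbf\Sigma$ consists of random signs and $\mathbf\Delta\in\{0,1\}^{m\times n}$ is fixed, with exactly $s$ ones in each column. Let $S_r$ be the support of row $r$, and let $\chi_{ij}$ be the number of rows whose support contains both $i$ and $j$. For the given $\mathbf U$, the numbers $\tau,\nu,\chi$ satisfy:*

1. *$\sum_{i\in S_r}\ell_i\le\tau$ for every $r$.*
2. *$\sum_{j\ne i}\chi_{ij}\ell_j\le\nu$ for every $i$.*
3. *$\chi_{ij}\le\chi$ for all $i\ne j$.*

**Theorem 1.** *Under Assumption 1, with probability at least $1-\delta$,*
$$\|\mathbf U^\top\mathbf\Pi^\top\mathbf\Pi\mathbf U-\mathbf I_d\|\le\frac Cs\left(\sqrt\nu+\sqrt{\chi L}+\tau+L\right).$$

Condition 3 is the code condition used by Kane and Nelson (2014) for a single vector. Conditions 1 and 2 involve the subspace only through the scalars $\ell_i$, so they can be checked with (2). Neither $\nu$ nor $\tau$ is multiplied by a logarithm, which is what allows optimal dimension.

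For the all-ones pattern, we can take $s=\chi=m$, $\tau=d$ and $\nu=md$. This recovers the fact that a dense sign matrix is an OSE of optimal dimension.

The proof treats the error matrix as a multiplication operator on polynomials and splits it according to the change in degree. We take this approach from Heidary (2026), and inequality (9) below is an analogue of the shared-factor inequality in that paper. The main additional step is to bound the degree-raising part without averaging over the pattern. Only moments of order $O(L)$ are used, so $O(L)$-wise independent signs suffice.

## 4 AN OSE METHOD FOR A SMALL CACHE

The embedding has $k$ layers. Each layer has $w$ buckets, and each bucket has $b$ rows, so $m=kbw$. In layer $l$, segment $a$ receives a uniform shift $t_{l,a}$, and the entry $x_{a,c}$ is sent to bucket $c\oplus t_{l,a}$. It enters all $b$ rows of that bucket with random signs. Thus each column has $s=kb$ nonzeros.

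Within a layer, an aligned group of $B$ buckets receives exactly one block from each segment. Algorithm 1 can therefore finish one group before it starts the next.

> **Algorithm 1:** A write-once OSE method (for $w\ge B$)
>
> **for** each layer $l\in[k]$ and each aligned group $J$ of $B$ buckets **do**
> 1. Set $\mathbf y_j\leftarrow\mathbf 0\in\mathbb R^b$ for $j\in J$.
> 2. For each segment $a$, read the block $\{x_{a,\,j\oplus t_{l,a}}:j\in J\}$. For $j\in J$, set $\mathbf y_j\leftarrow\mathbf y_j+x_{a,\,j\oplus t_{l,a}}\boldsymbol\sigma_{l,a,j}$, where $\boldsymbol\sigma_{l,a,j}\in\{-1,1\}^b$ consists of random signs.
> 3. Write $(kb)^{-1/2}\mathbf y_j$ for $j\in J$.

If $w<B$, all buckets of a layer are handled together in one scan. In both cases, the algorithm reads each block exactly $k$ times and uses at most $(b+1)B$ registers. Define
$$k_*=\frac1\epsilon\max\left\{\frac{BL}M,\ \sqrt{\frac{BL}M}\right\}. \tag{3}$$

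**Theorem 2.** *Let $M\ge3B$. There is a $(d,\epsilon,\delta)$-OSE of optimal dimension, computed by a write-once linear algorithm with $M$ registers, whose number of passes is*

*(a) at most $\lceil CBL/(\epsilon^2M)\rceil$, for all values of the parameters;*

*(b) at most $C(1+k_*)$, if $B\le d$, $\epsilon\ge1/d$ and $\delta\ge d^{-10}$.*

For $M\ge CBL/\epsilon^2$, part (a) reads the input once, writes the output once, and moves nothing else. The number of blocks that the cache must hold is $O(\epsilon^{-2}\log(d/\delta))$. This is the Johnson-Lindenstrauss dimension for $d$ points, although a whole $d$-dimensional subspace is preserved. At the other extreme $M=3B$, part (b) makes $O(L/\epsilon)$ passes, which corresponds to the sparsity of SJLT.

## 5 A LOWER BOUND FOR WRITE-ONCE OSE METHODS

An algorithm in Definition 1 can carry information in its registers for an arbitrarily long time. Its matrix may be dense and may rely on cancellation between very large numbers. The next theorem shows that these possibilities gain little.

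**Theorem 3.** *For every $A\ge1$ there are constants $c_A,C_A>0$ with the following property. Suppose that $M\ge B$ and*
$$d\ge C_A,\quad B\le\sqrt d,\quad \max\{1/\epsilon,\log(1/\delta)\}\le d^{1/100},\quad n\ge C_Ad/\epsilon^2. \tag{4}$$
*If a write-once linear algorithm with $M$ registers computes a $(d,\epsilon,\delta)$-OSE with $m\le Ad/\epsilon^2$ rows, then its number of passes is at least*
$$c_A\left(1+\frac{k_*}{\log(2+\min\{k_*,1/\epsilon\})}\right).$$

Theorems 2 and 3 immediately give the following.

**Corollary 1.** *Fix a sufficiently large $A$, and assume (4) and $M\ge3B$. For write-once linear algorithms computing a $(d,\epsilon,\delta)$-OSE with $m\le Ad/\epsilon^2$ rows:*

1. *$O(1)$ passes are possible if and only if $M=\Omega(BL/\epsilon^2)$.*
2. *For fixed $\epsilon$, the optimal number of passes is $\Theta(1+BL/M)$.*
3. *If $\delta\ge d^{-10}$, the optimal number of passes is $1+k_*$ up to a factor $O(\log(1/\epsilon))$.*

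We prove Theorem 3 by cutting the computation into phases, as in classical input/output and time-space lower bounds (Tompa, 1980; Hong and Kung, 1981; Abrahamson, 1991). The information carried between phases has low rank, and property (1) prevents a low-rank part from holding most of the Frobenius norm of $\mathbf\Pi$. Hence many phases compress their own input blocks into few dimensions. A random coordinate subspace is likely to overload one of these phases.

Random coordinate subspaces, and the use of positive semidefiniteness to exclude cancellation, appear in the sparsity lower bounds of Nelson and Nguyen (2013b, 2014). Sparsity corresponds to a special case of our model: a matrix with $T$ nonzeros can be applied with $T$ reads when $B=1$ and $M=2$.

## 6 A CACHE-OBLIVIOUS FAST OSE METHOD

Algorithm 1 needs to know $M$ and $B$, and it uses order $kb$ operations per coordinate. If intermediate results may be stored, early stopping removes both drawbacks.

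We use the ideal-cache model of Frigo et al. (1999), with aligned arrays and a tall cache, $M\ge CB^2$. The basic step halves the dimension using Hadamard transforms of a small order $h$.

> **Algorithm 2:** One halving step
>
> 1. Cut $\mathbf x$ into $h$ segments of length $w=n/h$. Apply an independent uniform dyadic shift to each.
> 2. Transpose the resulting $h\times w$ array, so that its columns $\mathbf x_1,\ldots,\mathbf x_w\in\mathbb R^h$ are contiguous.
> 3. For each $j$, compute $\mathbf y_j=\mathbf H_h\mathbf D_{2,j}\mathbf H_h\mathbf D_{1,j}\mathbf x_j$.
> 4. For each $j$, split $\mathbf y_j$ into halves $\mathbf y_j',\mathbf y_j''$ and output $\mathbf y_j'+\mathbf D_{3,j}\mathbf y_j''$.

Here the $\mathbf D_{i,j}$ are independent diagonal matrices of random signs. The full method first folds the input to length polynomial in $d/(\epsilon\delta)$. It then repeats Algorithm 2 with $h$ polynomial in $L/\epsilon$. If the target dimension is below $h$, it ends with a small dense matrix.

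**Theorem 4.** *If $n\ge(L/\epsilon)^C$, there is a $(d,\epsilon,\delta)$-OSE of optimal dimension that can be applied to a vector with $O(n\log(L/\epsilon))$ operations. The algorithm does not depend on $M$ or $B$. For every tall cache, its number of block transfers is*
$$O\left(\frac nB\left(1+\log_M\frac L\epsilon\right)\right).$$

The operation count is that of Wang and Xu (2022). Compared with their Proposition 1, the dimension is optimal, and the lower bound on $n$ is polylogarithmic in $d$. The embedding matrix is different, so this does not settle their conjecture about the condition on $n$ for their own matrix.

Theorem 4 also shows that Theorem 3 needs the write-once restriction. For $B=1$ and constant $M$ and $\epsilon$, storing intermediate results lowers the number of transfers from $\Theta(nL)$ to $O(n\log L)$.

## 7 DISCUSSIONS

For write-once linear algorithms, under (4), an OSE of optimal dimension needs a cache of $\Theta(\epsilon^{-2}\log(d/\delta))$ blocks to run in a bounded number of passes. One family of embeddings, ranging from sparse matrices to block-dense matrices, is nearly optimal for all smaller caches when $\delta\ge d^{-10}$.

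Several questions remain open. The bounds for small $\epsilon$ differ by the factor $\log(2+\min\{k_*,1/\epsilon\})$. The constants and the exponent $1/100$ have not been optimized. Our lower bound concerns one vector at a time, and we do not know whether Theorem 4 is optimal for very small caches.

## References

Abrahamson, K. (1991). Time-space tradeoffs for algebraic problems on general sequential machines. *Journal of Computer and System Sciences*, 43(2):269–289.

Aggarwal, A. and Vitter, J. S. (1988). The input/output complexity of sorting and related problems. *Communications of the ACM*, 31(9):1116–1127.

Ailon, N. and Chazelle, B. (2009). The fast Johnson-Lindenstrauss transform and approximate nearest neighbors. *SIAM Journal on Computing*, 39(1):302–322.

Balabanov, O., Beaupère, M., Grigori, L., and Lederer, V. (2023). Block subsampled randomized Hadamard transform for Nyström approximation on distributed architectures. In *ICML*.

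Balabanov, O. and Grigori, L. (2022). Randomized Gram–Schmidt process with application to GMRES. *SIAM Journal on Scientific Computing*, 44(3).

*Block leverage score homogenizers for parallel, optimal-dimension subspace embeddings* (2026). arXiv:2612.18422.

Chenakkod, S., Dereziński, M., Dong, X., and Rudelson, M. (2024). Optimal embedding dimension for sparse subspace embeddings. In *STOC*.

Clarkson, K. L. and Woodruff, D. P. (2013). Low rank approximation and regression in input sparsity time. In *STOC*.

Cohen, M. B. (2016). Nearly tight oblivious subspace embeddings by trace inequalities. In *SODA*.

Desai, A., Chou, L., and Shrivastava, A. (2022). Random offset block embedding (ROBE) for compressed embedding tables in deep learning recommendation systems. In *MLSys*.

Dwaraknath, R. V., Kim, S., and Pilanci, M. (2026). FlashSketch: Sketch-kernel co-design for fast sparse sketching on GPUs. Preprint.

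Frigo, M., Leiserson, C. E., Prokop, H., and Ramachandran, S. (1999). Cache-oblivious algorithms. In *FOCS*.

Heidary, D. (2026). SparseStack is an optimal oblivious subspace embedding. arXiv:2609.02978.

Hong, J.-W. and Kung, H. T. (1981). I/O complexity: The red-blue pebble game. In *STOC*.

Kane, D. M. and Nelson, J. (2014). Sparser Johnson-Lindenstrauss transforms. *Journal of the ACM*, 61(1).

Nelson, J. and Nguyen, H. L. (2013a). OSNAP: Faster numerical linear algebra algorithms via sparser subspace embeddings. In *FOCS*.

Nelson, J. and Nguyen, H. L. (2013b). Sparsity lower bounds for dimensionality reducing maps. In *STOC*.

Nelson, J. and Nguyen, H. L. (2014). Lower bounds for oblivious subspace embeddings. In *ICALP*.

Rudelson, M. and Vershynin, R. (2013). Hanson-Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability*, 18.

Sarlós, T. (2006). Improved approximation algorithms for large matrices via random projections. In *FOCS*.

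Tompa, M. (1980). Time-space tradeoffs for computing functions, using connectivity properties of their circuits. *Journal of Computer and System Sciences*, 20(2):118–132.

Tropp, J. A. (2011). Improved analysis of the subsampled randomized Hadamard transform. *Advances in Adaptive Data Analysis*, 3(1-2):115–126.

Wang, R. and Xu, W. (2022). On a connection between fast and sparse oblivious subspace embeddings. In *AISTATS*, PMLR 151.

Woodruff, D. P. (2014). Sketching as a tool for numerical linear algebra. *Foundations and Trends in Theoretical Computer Science*, 10(1-2).

Yang, Y. (2026). Subspace embeddings with the rerandomized SRHT. arXiv:2609.13946.

# Supplementary Material

## A PROOF OF THEOREM 1

Since each column of $\mathbf\Delta$ has $s$ ones,
$$\mathbf X:=s(\mathbf U^\top\mathbf\Pi^\top\mathbf\Pi\mathbf U-\mathbf I_d)=\sum_r\ \sum_{i,j\in S_r,\ i\ne j}\sigma_{ri}\sigma_{rj}\mathbf u_i\mathbf u_j^\top.$$
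Let $p=\lceil L\rceil$. The function $F(\mathbf Y)=\operatorname{tr}((\mathbf Y^\top\mathbf Y)^p)$ is a power of a Schatten norm, so it is convex.

Let $I$ be a uniformly random subset of $[n]$ and let $J$ be its complement. Then $\mathbf X$ is four times the average over $I$ of the same sum restricted to $i\in I$ and $j\in J$. A standard Gaussian variable is a random sign times an independent magnitude of mean $\sqrt{2/\pi}$. Two applications of Jensen's inequality therefore give
$$\mathrm EF(\mathbf X)\le(2\pi)^{2p}\max_I\mathrm EF(\mathbf Z),\qquad \mathbf Z=\sum_r\sum_{i\in I\cap S_r}\sum_{j\in J\cap S_r}g_{ri}g_{rj}\mathbf u_i\mathbf u_j^\top, \tag{5}$$
where the $g_{ri}$ are independent standard Gaussian variables.

Fix $I$. For a polynomial $\psi$ in these variables, with scalar or vector values, $\|\psi\|$ denotes its $L^2$ norm.

**Proposition 1.** *If $\psi$ is an $\mathbb R^d$-valued polynomial of degree at most $q$, then $\|\mathbf Z\psi\|$ and $\|\mathbf Z^\top\psi\|$ are at most $\Lambda_q\|\psi\|$, where*
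$$\Lambda_q=\tau+2q+2\sqrt{\nu+q(\tau+\chi+q+1)}.$$

Apply $\mathbf Z$ and $\mathbf Z^\top$ alternately, $p$ times in total, to each standard basis vector of $\mathbb R^d$. The squared norms of the results sum to $\mathrm EF(\mathbf Z)$, and all degrees are at most $2p$. Hence $\mathrm EF(\mathbf Z)\le d\Lambda_{2p}^{2p}$. By (5) and Markov's inequality,
$$\Pr(\|\mathbf X\|>2\pi e\Lambda_{2p})\le de^{-2p}\le\delta.$$
Since $\Lambda_{2p}\le C(\sqrt\nu+\sqrt{\chi L}+\tau+L)$, Theorem 1 follows. □

### A.1 Proof of Proposition 1

Transposing $\mathbf Z$ exchanges $I$ and $J$, so it suffices to treat $\mathbf Z$. Below, $i,i'$ range over $I$ and $j,j'$ range over $J$. A subscript $ri$ or $rj$ is used only when the column belongs to $S_r$.

For a variable $g_e$, let $a_e=\partial/\partial g_e$. Its adjoint is $a_e^*=g_e-\partial/\partial g_e$. Operators belonging to different variables commute, and
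$$\langle a_e^*\phi,a_f^*\phi'\rangle=\mathbf 1_{\{e=f\}}\langle\phi,\phi'\rangle+\langle a_f\phi,a_e\phi'\rangle. \tag{6}$$
In the Hermite basis, $a_e^*a_e$ is diagonal and records the degree in $g_e$. We repeatedly use
$$\sum_e\|a_e\phi\|^2\le q\|\phi\|^2,\qquad \sum_i(\mathbf u_i^\top\mathbf z)^2\le\|\mathbf z\|^2,\qquad \Big\|\sum_i\alpha_i\mathbf u_i\Big\|^2\le\sum_i\alpha_i^2. \tag{7}$$
The first inequality holds when $\deg\phi\le q$. The other two follow from $\|\mathbf U\|=1$ and hold for any set of distinct indices. We also use the Cauchy–Schwarz inequality in the form $\sum_{x,y}\langle\zeta_{xy},\zeta_{yx}\rangle\le\sum_{x,y}\|\zeta_{xy}\|^2$.

Substitute $g_e=a_e+a_e^*$ in $\mathbf Z$ to obtain
$$\mathbf Z=Z_{++}+Z_{+-}+Z_{-+}+Z_{--}.$$
The first subscript refers to $g_{ri}$, the second to $g_{rj}$, and a plus sign selects $a^*$. Assume $\|\psi\|=1$.

**The term $Z_{+-}$.** For scalar polynomials $\phi=(\phi_1,\ldots,\phi_m)$, define $R_I\phi=\sum_{r,i}\mathbf u_ia_{ri}^*\phi_r$. Put $\tau_r=\sum_{i\in I\cap S_r}\ell_i\le\tau$. By (6),
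$$\|R_I\phi\|^2=\sum_r\tau_r\|\phi_r\|^2+\sum_{r,i,r',i'}\langle\mathbf u_i,\mathbf u_{i'}\rangle\langle a_{r'i'}\phi_r,a_{ri}\phi_{r'}\rangle. \tag{8}$$
The second sum equals $\sum_{r,r'}\langle\zeta_{rr'},\zeta_{r'r}\rangle$ with $\zeta_{rr'}=\sum_i\mathbf u_ia_{ri}\phi_{r'}$. By (7), it is at most $\sum_{r',r,i}\|a_{ri}\phi_{r'}\|^2$. Thus, when all degrees are at most $q$,
$$\|R_I\phi\|^2\le(\tau+q)\sum_r\|\phi_r\|^2. \tag{9}$$
The same bound holds for the analogous operator $R_J$. Since $R_J^*$ lowers the degree, duality gives $\|R_J^*\psi\|^2\le\tau+q$. As $Z_{+-}=R_IR_J^*$, we obtain $\|Z_{+-}\psi\|\le\tau+q$.

**The term $Z_{-+}$.** This operator does not increase the degree. For any $\psi'$ of norm 1 and degree at most $q$,
$$\langle\psi',Z_{-+}\psi\rangle=\sum_{r,i,j}\langle\mathbf u_i^\top a_{rj}\psi',\ \mathbf u_j^\top a_{ri}\psi\rangle\le\Big(\sum_{r,j}\|a_{rj}\psi'\|^2\Big)^{1/2}\Big(\sum_{r,i}\|a_{ri}\psi\|^2\Big)^{1/2}\le q.$$
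Hence $\|Z_{-+}\psi\|\le q$.

**The term $Z_{++}$.** Let $\psi_j=\mathbf u_j^\top\psi$ and $\phi_r=\sum_ja_{rj}^*\psi_j$. Then $Z_{++}\psi=R_I\phi$, and we estimate the two sums in (8) separately.

By (6) and (7),
$$\|\phi_r\|^2\le\sum_{j\in J\cap S_r}\left(\|\psi_j\|^2+\|a_{rj}\psi\|^2\right).$$
For each $j$, we have $\sum_{r:\,j\in S_r}\tau_r=\sum_i\chi_{ij}\ell_i\le\nu$. The first sum in (8) is therefore at most $\nu+\tau q$.

For the second sum, define $K_{ij}=\sum_{r:\,i,j\in S_r}a_{ri}a_{rj}$. Insert the definition of $\phi$ and apply (6) to $a_{rj}^*$ and $a_{r'j'}^*$. The sum becomes
$$\sum_r\sum_{j\in J\cap S_r}\Big\|\sum_i\mathbf u_ia_{ri}\psi_j\Big\|^2+\sum_{i,j,i',j'}\langle\mathbf u_i,\mathbf u_{i'}\rangle\langle K_{i'j'}\psi_j,K_{ij}\psi_{j'}\rangle.$$
The first part is at most $q$ by (7). The second part equals $\sum_{j,j'}\langle\xi_{jj'},\xi_{j'j}\rangle$ with $\xi_{jj'}=\sum_i\mathbf u_iK_{ij}\psi_{j'}$. By (7), it is at most $\sum_{i,j}\|K_{ij}\psi\|^2$.

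It remains to bound this last sum. Let $N_r=\sum_ja_{rj}^*a_{rj}$ and $W_r=1+N_r$. These operators are diagonal in the Hermite basis. On basis elements of degree at most $q$, we have $\sum_{r:\,i,j\in S_r}W_r\le\chi+q$. A weighted Cauchy–Schwarz inequality in each Hermite coefficient gives
$$\|K_{ij}\psi\|^2\le(\chi+q)\sum_{r:\,i,j\in S_r}\|W_r^{-1/2}a_{rj}a_{ri}\psi\|^2.$$
If $N_r\varphi=t\varphi$ with $t\ge1$, then $W_ra_{rj}\varphi=t\,a_{rj}\varphi$ and $\sum_j\|a_{rj}\varphi\|^2=t\|\varphi\|^2$. If $t=0$, then $a_{rj}\varphi=0$. Decomposing into eigenspaces of $N_r$ shows that $\sum_j\|W_r^{-1/2}a_{rj}\varphi\|^2\le\|\varphi\|^2$ for every polynomial $\varphi$. Consequently,
$$\sum_{i,j}\|K_{ij}\psi\|^2\le(\chi+q)\sum_{r,i}\|a_{ri}\psi\|^2\le q(\chi+q).$$
Altogether, $\|Z_{++}\psi\|^2\le\nu+q(\tau+\chi+q+1)$.

**The term $Z_{--}$.** This operator lowers the degree and is the adjoint of the $++$ part of $\mathbf Z^\top$. By duality, it satisfies the same bound as $Z_{++}$. Adding the four bounds proves the proposition. □

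## B PROOFS OF LEMMA 1 AND THEOREM 2

**Proof of Lemma 1.** Two distinct coordinates share an output with probability at most $1/w$. Averaging first over the signs gives
$$\mathrm E\|\mathbf U^\top\mathbf F_w^\top\mathbf F_w\mathbf U-\mathbf I_d\|_F^2\le\frac1w\sum_{i\ne j}\left(\ell_i\ell_j+\langle\mathbf u_i,\mathbf u_j\rangle^2\right)\le\frac{2d^2}w.$$
Markov's inequality completes the proof. □

**Parameters for Theorem 2.** Let $C_1$ be a large absolute constant, and set
$$b=\min\{\lfloor M/B\rfloor-2,\ \lceil C_1L/\epsilon^2\rceil\}.$$
Note that $\lfloor M/B\rfloor-2\ge M/(5B)$. In both parts, we will choose $k$ so that $s=kb=O(L/\epsilon^2)$. Let $w\ge1$ be the least power of 2 with $sw\ge C_1d/\epsilon^2$. Then $m=sw=O((d+L)/\epsilon^2)$, which is the optimal dimension.

If the vector to be embedded has length at most $m$, we copy it. Otherwise we use Algorithm 1. The *load* of a bucket is the sum of $\ell_i$ over the coordinates sent to it. Shifts of different segments are independent, so a load is a sum of independent $[0,1]$-valued variables, and its mean is $d/w$.

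**Proof of (a).** Take $k=\lceil C_1L/(\epsilon^2b)\rceil$, which satisfies the stated bound. Use the same shifts in all layers. Since $s\ge C_1L/\epsilon^2$, there are only $w\le2d$ distinct loads.

By (2), with probability at least $1-\delta/2$, all loads are at most $\tau=2d/w+2L$. Assumption 1 then holds with $\nu=s\tau$ and $\chi=s$. Moreover, $\tau/s\le4\epsilon^2/C_1$ and $L/s\le\epsilon^2/C_1$. Theorem 1, with failure probability $\delta/2$, bounds the error by $C\epsilon/\sqrt{C_1}\le\epsilon$.

**Proof of (b).** If $d$ is bounded by an absolute constant, then so is $1/\epsilon$, and (a) suffices. So let $d$ be large.

Let $n_1$ be the least power of 2 that is at least $54d^2/(\epsilon^2\delta)$. Then $B\le n_1\le d^{15}$. If $n>n_1$, we first apply $\mathbf F_{n_1}$, which is a $(d,\epsilon/3,\delta/3)$-OSE by Lemma 1.

The folded vector is never stored. Each of its blocks depends on $n/n_1$ input blocks, and these sets of input blocks are disjoint. Whenever Algorithm 1 requests a folded block, we compute it in $B$ additional registers. The number of passes is unchanged, and $(b+2)B\le M$ registers suffice. It thus remains to obtain a $(d,\epsilon/3,2\delta/3)$-OSE when $m<n\le d^{15}$.

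Use independent shifts in all layers, and take
$$k=\left\lceil C_1\epsilon^{-1}\max\{L/b,\sqrt{L/b}\}\right\rceil=O(1+k_*).$$
Then $C_1L/\epsilon\le s=O(L/\epsilon^2)$ and $C_1^2L/\epsilon^2\le k^2b=O(L^2/\epsilon^2)$. Since $L=O(\log d)$, for large $d$ we have
$$k/w=k^2b/m=O(L^2/d)\le d^{-1/2}.$$
Put $t=30\log d$. We verify the three conditions of Assumption 1.

1. There are at most $d^{15}$ buckets. By (2), we can take $\tau=2d/w+t$, except with probability $d^{-15}$.
2. Fix a coordinate $i$ and condition on the shifts of its segment. Other coordinates of that segment never share a bucket with $i$. Thus $b^{-1}\sum_{j\ne i}\chi_{ij}\ell_j$ is a sum of independent $[0,1]$-valued variables, one for each layer and each other segment. Its mean is at most $kd/w$. By (2) and a union bound over $i$, we can take $\nu=b(2kd/w+t)$, except with probability $d^{-15}$.
3. Two coordinates share a bucket in at least 90 layers with probability at most $(k/w)^{90}\le d^{-45}$. By a union bound over pairs, we can take $\chi=90b$, except with probability $d^{-15}$.

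These failure probabilities sum to at most $\delta/3$. Theorem 1, with failure probability $\delta/3$, bounds the error by
$$C\left(\sqrt{\frac dm}+\sqrt{\frac L{k^2b}}+\frac dm+\frac Ls\right),$$
where $C$ does not depend on $C_1$. For large $C_1$, this is at most $\epsilon/3$. □

## C PROOF OF THEOREM 3

We take $C_A$ large enough for all the estimates below. In particular, $L\le2d^{1/100}$. Write $N=n/B$ and $b=M/B$, and let $T$ bound the number of reads.

Index the input blocks by $[N]$ and put $\mathbf G=\mathbf\Pi^\top\mathbf\Pi$. For $S\subset[N]$, let $\mathbf\Pi_S$ consist of the corresponding columns, and let $\mathbf G_S=\mathbf\Pi_S^\top\mathbf\Pi_S$. The $B\times B$ blocks of $\mathbf G$ are denoted by $\mathbf G_{ij}$. Call $S$ *good* if $\|\mathbf G_S-\mathbf I\|\le\epsilon$, and *bad* otherwise. Every superset of a bad set is bad.

Let $S$ contain each block independently with probability $p=d/(2n)$. A Chernoff bound gives $\Pr(B|S|>d)\le e^{-d/(6B)}\le\delta$. By (1) and averaging, we can fix one instruction sequence for which
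$$\Pr(S\text{ is bad or }B|S|>d)\le2\delta\le1/2. \tag{10}$$
From now on, $\mathbf\Pi$ is the matrix computed by this sequence.

### C.1 The Frobenius Norm of the Gram Matrix

**Lemma 2.** *There is a set $V\subset[N]$ with $|V|\ge0.9N$ such that every singleton in $V$ is good and $\|\mathbf G_V\|_F\le3\epsilon n/\sqrt d$.*

*Proof.* Let $V_0$ be the set of blocks that are good as singletons. By (10), $(1-p)^{N-|V_0|}\ge1/2$, so $N-|V_0|\le1/p$. For $i,j\in V_0$, we have $\|\mathbf G_{ij}\|\le3/2$, and hence $\gamma_{ij}:=\|\mathbf G_{ij}\|_F^2\le3B$.

Call $i\in V_0$ *heavy* if $\sum_{j\in V_0\setminus\{i\}}\gamma_{ij}>100B/p$. Suppose there is a set $H$ of $\lceil3/p\rceil\le4/p$ heavy blocks. With probability at least $1-e^{-3}$, the set $S$ meets $H$. Condition on $S\cap H$ and choose $i$ in it.

The sum of $\gamma_{ij}$ over $j\in(S\cap V_0)\setminus H$ has mean $\mu_i\ge88B$ and variance at most $3B\mu_i$. By Chebyshev's inequality, it exceeds $B$ with probability at least $0.96$. For a good $S$, this sum is at most $B\epsilon^2$, because each row of $\mathbf G_S-\mathbf I$ has norm at most $\epsilon$. This contradicts (10).

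Let $V$ be $V_0$ without its heavy blocks. Then $|V|\ge N-5/p=N(1-10B/d)\ge0.9N$. Put
$$Y=\sum_{i,j\in S\cap V,\ i\ne j}\gamma_{ij}.$$
Only equal or intersecting pairs contribute to the variance of $Y$. Summing over unordered pairs in $V$ gives
$$\operatorname{Var}Y\le4\sum_{\{i,j\}}\gamma_{ij}\left(3Bp^2+\frac{200B}p\,p^3\right)=406B\,\mathrm EY.$$
If $\mathrm EY>2d\epsilon^2$, then Chebyshev's inequality and (4) give $\Pr(Y\le d\epsilon^2)\le812B/(d\epsilon^2)<1/2$. But $Y\le d\epsilon^2$ whenever $S$ is good and $B|S|\le d$. This again contradicts (10).

Therefore $\sum_{i\ne j\in V}\gamma_{ij}\le2d\epsilon^2/p^2=8\epsilon^2n^2/d$. The diagonal blocks add at most $3n\le\epsilon^2n^2/d$. □

Every block in $V$ must be read, so $T\ge0.9N$. Let $c_1\in(0,1/2]$ be a small constant depending on $A$, and put
$$\theta=\frac{c_1}{\log(2+\min\{k_*,1/\epsilon\})},\qquad\kappa=\theta k_*.$$
If $\kappa<1$, the theorem follows from $T\ge0.9N$. It thus suffices to derive a contradiction from $\kappa\ge1$ and $T\le\kappa N$. In this case $k_*\ge1$, and (3) gives
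$$b\le L/\epsilon^2,\qquad\kappa^2b\le L^2/\epsilon^2,\qquad b\min\{\epsilon\kappa,\epsilon^2\kappa^2\}\le\theta L. \tag{11}$$
For the last inequality, note that $b\min\{\epsilon k_*,\epsilon^2k_*^2\}=L$ and $\theta\le1$.

### C.2 Cutting the Computation into Phases

Define
$$J=\left\lfloor\frac d{450\epsilon^2M}\right\rfloor,\qquad N'=\left\lceil\frac{\kappa N}J\right\rceil,\qquad r=901AM.$$
By (4) and (11), we have $J\ge d/(900\epsilon^2M)\ge d/(900BL)$ and $N'\le2\kappa N/J$.

**Lemma 3.** *There are at least $d^{0.44}$ pairwise disjoint sets $I\subset V$ of size $N'$ with the following property. For each of them, there is a matrix $\mathbf\Gamma$ such that*
$$\mathbf 0\preceq\mathbf\Gamma\preceq\mathbf G_I,\qquad\operatorname{rank}\mathbf\Gamma\le r,\qquad\operatorname{tr}\mathbf\Gamma\ge n/(40J).$$

*Proof.* Cut the instruction sequence into at most $2J$ phases, each with at most $N'$ reads and at most $\lceil m/J\rceil\le r$ writes. Let $\mathbf\Pi^{(j)}$ consist of the rows written in phase $j$. By linearity,
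$$\mathbf\Pi^{(j)}\mathbf x=\mathbf A_j\mathbf x+\mathbf E_j\mathbf z_j,$$
where $\mathbf z_j\in\mathbb R^M$ is the register vector at the start of the phase, and $\mathbf A_j$ is supported on the blocks read during the phase.

Let $\mathbf P_j$ be the orthogonal projection onto the range of $\mathbf E_j$, and define
$$\mathbf\Phi_j=(\mathbf I-\mathbf P_j)\mathbf\Pi^{(j)}=(\mathbf I-\mathbf P_j)\mathbf A_j.$$
This matrix is supported on the blocks read in phase $j$. It has rank at most $r$ and satisfies $\mathbf\Phi_j^\top\mathbf\Phi_j\preceq\mathbf G$.

The projection $\mathbf P=\operatorname{diag}(\mathbf P_1,\mathbf P_2,\ldots)$ has rank at most $2JM\le d/(225\epsilon^2)$. By Lemma 2,
$$\|\mathbf P\mathbf\Pi_V\|_F^2\le\sqrt{\operatorname{rank}\mathbf P}\,\|\mathbf G_V\|_F\le n/5,\qquad\|\mathbf\Pi_V\|_F^2\ge0.45n.$$
For $i\in V$, let the weight $\omega(j,i)$ be the squared Frobenius norm of the columns of $\mathbf\Phi_j$ in block $i$. The total weight is at least $n/4$, and $\sum_j\omega(j,i)\le3B/2$ for each $i$.

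Discard the blocks read in more than $100\kappa$ phases. There are at most $N/100$ of them, so weight at least $n/5$ remains. Select each phase independently with probability $\rho=1/(200\kappa)$. Assign to a selected phase $j$ those remaining blocks of $V$ that it reads and that no other selected phase reads. Its weight is the sum of $\omega(j,i)$ over these blocks.

Given that a phase is selected, each of its remaining blocks is assigned to it with probability at least $1/2$. Thus the selected phases have expected total weight at least $\rho n/10$. Those of weight less than $n/(40J)$ contribute at most $\rho n/20$ in expectation. Each phase has weight at most $3BN'/2\le3\kappa n/J$. Hence some selection has at least
$$Q=\lfloor J/(12000\kappa^2)\rfloor$$
phases of weight at least $n/(40J)$. By (4) and (11), $J/\kappa^2\ge d\epsilon^2/(900BL^3)$, so $Q\ge d^{0.44}$.

Keep exactly $Q$ such phases. Their assigned sets are disjoint and have size at most $N'$. Since $QN'\le|V|$, we can enlarge them to disjoint subsets $I$ of $V$ of size exactly $N'$. For each, let $\mathbf\Gamma$ be the restriction of $\mathbf\Phi_j^\top\mathbf\Phi_j$ to $I$. □

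### C.3 Overloading a Phase

Put
$$K_0=10^8Ab\min\{\epsilon\kappa,\epsilon^2\kappa^2\},\qquad K=\max\{2,\lceil K_0\rceil\}.$$
Since $N'\ge450\kappa b\,n\epsilon^2/d$, condition (4) ensures that $K\le N'$.

**Lemma 4.** *Let $I$ be one of the sets in Lemma 3. A uniformly random $K$-subset $R$ of $I$ is bad with probability $\eta\ge c\,\epsilon^2/(AL^2)$, where $c>0$ is an absolute constant.*

*Proof.* Write $t=\operatorname{tr}\mathbf\Gamma$, $u=t/(N'B)$ and $\beta=r/B=901Ab$. Then $u\ge1/(80\kappa)$. Also $t\ge11Mn\epsilon^2/d\ge4r$ by (4).

Let $\mathbf G^\circ$ be $\mathbf G_I$ with its diagonal blocks replaced by zero. Those blocks have norm at most 2, so $\mathbf G^\circ\succeq\mathbf\Gamma-2\mathbf I$. Take the inner product of this inequality with $\mathbf\Gamma$, and then with the projection onto the range of $\mathbf\Gamma$. This gives
$$\langle\mathbf\Gamma,\mathbf G^\circ\rangle\ge\frac{t^2}r-2t\ge\frac{t^2}{2r},\qquad\|\mathbf G^\circ\|_F^2\ge\frac{(t-2r)^2}r\ge\frac{t^2}{4r}.$$
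All pairs of distinct blocks lie in $R$ with the same probability, which is at least $K^2/(2N'^2)$. Therefore
$$\mathrm E\langle\mathbf\Gamma_R,\mathbf G_R^\circ\rangle\ge\frac{K^2Bu^2}{4\beta},\qquad\mathrm E\|\mathbf G_R^\circ\|_F^2\ge\frac{K^2Bu^2}{8\beta}.$$

For every $R$, both random quantities are at most $\|\mathbf G_R\|_F^2\le3K^2B$. If $R$ is good, then $\|\mathbf G_R^\circ\|\le2\epsilon$, so the first is at most $2\epsilon\operatorname{tr}\mathbf\Gamma_R$. The second is then at most $\|\mathbf G_R-\mathbf I\|_F^2\le KB\epsilon^2$. Using $\mathrm E\operatorname{tr}\mathbf\Gamma_R=KBu$ and dividing by $K^2B$, we obtain
$$\frac{u^2}{4\beta}\le\frac{2\epsilon u}K+3\eta,\qquad\frac{u^2}{8\beta}\le\frac{\epsilon^2}K+3\eta.$$
The choice of $K_0$ ensures that $K\ge16\beta\min\{\epsilon/u,\epsilon^2/u^2\}$. Hence at least one of these two inequalities yields $\eta\ge u^2/(48\beta)$. The lemma follows from $u\ge1/(80\kappa)$ and $\kappa^2b\le L^2/\epsilon^2$. □

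We now return to the random set $S$. The mean $\mu=pN'$ of $|S\cap I|$ satisfies
$$225\,\kappa b\epsilon^2\le\mu\le900\,\kappa b\epsilon^2,\qquad 1\le K_0/\mu\le10^6A\min\{k_*,1/\epsilon\}.$$
Since $p\le1/2$,
$$\Pr(|S\cap I|=K)=\binom{N'}Kp^K(1-p)^{N'-K}\ge(\mu/K)^Ke^{-2\mu}.$$
If $K_0<2$, then $K=2$ and $\mu<2$, so this probability is at least $\epsilon^4$. If $K_0\ge2$, then $K\le2K_0\le2\cdot10^8A\theta L$ by (11). For small enough $c_1$, the definition of $\theta$ then gives $K\log(K/\mu)+2\mu\le L/10$. In both cases, the probability is at least $\epsilon^4e^{-L/10}$.

Conditionally on its size, $S\cap I$ is uniform. By Lemma 4 and (4), it is bad with probability at least
$$\frac{c\,\epsilon^6}{AL^2}\,e^{-L/10}\ge d^{-0.19}\delta^{0.1}.$$
These events are independent for the disjoint sets of Lemma 3. Therefore
$$\Pr(S\text{ is bad})\ge1-\exp(-d^{0.25}\delta^{0.1})\ge1-e^{-10\delta}>2\delta.$$
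This contradicts (10) and proves Theorem 3. □

## D PROOF OF THEOREM 4

**Lemma 5.** *Let $\mathbf U',\mathbf U''$ be matrices of the same size, with $d$ columns and norm at most 1. Suppose that every submatrix of either one formed by at most $q$ rows has norm at most $\alpha$. Let $\mathbf D$ be a diagonal matrix of random signs, and let $\mathbf Z=\mathbf U'^\top\mathbf D\mathbf U''$. Then $\Pr(\|\mathbf Z\|>2e\alpha)\le de^{-2q}$.*

*Proof.* Expand an $\mathbb R^d$-valued function of the signs as $\psi=\sum_T\psi_T\prod_{i\in T}\sigma_i$. Multiplication by $\mathbf Z$ is the sum of a part $Z_+$ that raises the degree by one and a part $Z_-$ that lowers it by one. We have
$$(Z_+\psi)_T=\sum_{i\in T}\mathbf u_i'\langle\mathbf u_i'',\psi_{T\setminus\{i\}}\rangle.$$
If $\deg\psi<q$, then
$$\|Z_+\psi\|^2\le\alpha^2\sum_T\sum_{i\in T}\langle\mathbf u_i'',\psi_{T\setminus\{i\}}\rangle^2\le\alpha^2\|\psi\|^2.$$
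The operator $Z_-$ is the adjoint of the raising part of $\mathbf Z^\top$, so it obeys the same bound. Hence $\mathbf Z$ and $\mathbf Z^\top$ have norm at most $2\alpha$ on functions of degree less than $q$. As in Section A, this gives $\mathrm E\operatorname{tr}((\mathbf Z^\top\mathbf Z)^q)\le d(2\alpha)^{2q}$. Markov's inequality completes the proof. □

**Lemma 6.** *Let $q$ be an integer with $2\le q\le h\le n$. With probability at least $1-6n^2e^{-q}$, the matrix $\mathbf\Pi$ of Algorithm 2 satisfies*
$$\|\mathbf U^\top\mathbf\Pi^\top\mathbf\Pi\mathbf U-\mathbf I_d\|\le C\left(\sqrt{d/n}+q^{3/4}h^{-1/4}\right).$$

*Proof.* Let $\mathbf U_0$ be the image of $\mathbf U$ under steps 1 and 2, and let $\mathbf H=\mathbf I_w\otimes\mathbf H_h$. Step 3 forms $\mathbf U_1=\mathbf H\mathbf D_1\mathbf U_0$ and $\mathbf U_2=\mathbf H\mathbf D_2\mathbf U_1$. Put $\mathbf\Gamma_i=\mathbf U_i\mathbf U_i^\top$, and write $\operatorname{diag}(\mathbf\Gamma_i)$ for its diagonal part.

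The Hanson-Wright inequality (Rudelson and Vershynin, 2013) states that, for random signs $\boldsymbol\sigma$ and a fixed matrix $\mathbf A$, with probability at least $1-2e^{-q}$,
$$|\boldsymbol\sigma^\top\mathbf A\boldsymbol\sigma-\operatorname{tr}\mathbf A|\le C(\sqrt q\,\|\mathbf A\|_F+q\|\mathbf A\|).$$
Given $\mathbf\Gamma_{i-1}$, each entry of $\mathbf\Gamma_i$ is such a quadratic form. The nonzero part of its matrix is $1/h$ times an $h\times h$ submatrix of $\mathbf\Gamma_{i-1}$, up to signs of rows and columns. Thus $\|\mathbf A\|\le1/h$ and $\|\mathbf A\|_F\le h^{-1/2}$. Except with probability $4n^2e^{-q}$,
$$\max_{a,a'}\left|\left(\mathbf\Gamma_i-\mathbf H\operatorname{diag}(\mathbf\Gamma_{i-1})\mathbf H^\top\right)_{aa'}\right|\le C\sqrt{q/h},\qquad i=1,2. \tag{12}$$

By (2), except with probability $we^{-q}$, each of the $w$ diagonal blocks of $\mathbf\Gamma_0$ has trace at most $2d/w+q$. Then (12) with $i=1$ gives
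$$\|\operatorname{diag}(\mathbf\Gamma_1)\|\le2d/n+C\sqrt{q/h}.$$
By (12) with $i=2$, every principal submatrix of $\mathbf\Gamma_2$ of order at most $q$ has norm at most $\alpha^2:=2d/n+Cq\sqrt{q/h}$.

Split the rows of $\mathbf U_2$ into $\mathbf U'$ and $\mathbf U''$ as in step 4. Then $\mathbf{\Pi U}=\mathbf U'+\mathbf D_3\mathbf U''$, and the error matrix is $\mathbf Z+\mathbf Z^\top$ with $\mathbf Z=\mathbf U'^\top\mathbf D_3\mathbf U''$. Lemma 5 completes the proof. □

**The embedding.** Let $C_1$ be a large absolute constant. Let $n_1$ be the least power of 2 that is at least $C_1d^2/(\epsilon^2\delta)$. Put $q=\lceil10\log(n_1/\delta)\rceil$, and let $h$ be the least power of 2 that is at least $C_1q^7/\epsilon^4$. Since $q=O(L/\epsilon)$, we have $\log h=O(\log(L/\epsilon))$, and the hypothesis on $n$ ensures $h^2\le n$. The embedding has three stages.

1. If $n>n_1$, apply $\mathbf F_{n_1}$.
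2. Apply independent copies of Algorithm 2 while the current length exceeds $\max\{h,C_1d/\epsilon^2\}$.
3. If the length still exceeds $m_0=\lceil C_1(d+L)/\epsilon^2\rceil$, apply a dense matrix of random signs with $m_0$ rows, scaled by $m_0^{-1/2}$. In this case, the length before this stage is at most $h$.

Stage 2 has at most $\log_2n_1\le q$ steps. By Lemma 6, its errors sum to at most
$$C\epsilon/\sqrt{C_1}+Cq^{7/4}h^{-1/4}\le C\epsilon\,C_1^{-1/4},$$
since the terms $\sqrt{d/n}$ form a geometric series. Its failure probability is at most $6qn_1^2e^{-q}\le\delta/3$. By Lemma 1 and Theorem 1, stages 1 and 3 each have error at most $C\epsilon/\sqrt{C_1}$, except with probability $\delta/3$. For large $C_1$, the composition is a $(d,\epsilon,\delta)$-OSE with at most $m_0$ rows.

**The cost.** Store the signs and shifts in the order in which they are used. They occupy $O(n)$ words and are scanned once. Dyadic shifts preserve aligned blocks, so stage 1 takes $O(n)$ operations and $O(n/B)$ transfers.

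We use two results of Frigo et al. (1999) for tall caches. An array with $n'$ entries can be transposed cache-obliviously with $O(n')$ operations and $O(1+n'/B)$ transfers. Their recursive Fourier transform of length $h$ takes $O(h\log h)$ operations and $O(1+(h/B)(1+\log_Mh))$ transfers. The second bound also holds for $\mathbf H_h$, since the identity $\mathbf H_{h_1h_2}=\mathbf H_{h_1}\otimes\mathbf H_{h_2}$ gives the same recursion without twiddle factors.

Consider a halving step on a vector of length $n'\ge B$. The shifts, the transposition and the additions take $O(n')$ operations and $O(n'/B)$ transfers. The Hadamard transforms take $O(n'\log h)$ operations. If $h\ge B$, they take $O((n'/B)(1+\log_Mh))$ transfers. If $h<B$, they act on consecutive pieces and reuse a workspace of $O(1)$ blocks, so they take $O(n'/B)$ transfers.

These costs decrease geometrically with $n'$. All steps with $n'<B$ together use $O(1)$ blocks. Stage 3, performed row by row, takes $O(h^2)=O(n)$ operations and $O(1+h^2/B)=O(n/B)$ transfers. Since $\log h=O(\log(L/\epsilon))$, Theorem 4 follows. □
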